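# A Short Proof of a Corrected Theorem on Implicate Generation Modulo Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm IMP of Echenim, Peltier and Sellami enumerates implicates of a formula modulo a decidable theory. Their main theorem states that it returns exactly the prime implicates satisfying a given subset-closed predicate. This equality is false as printed, and we give a short proof of a corrected statement by following one branch of the search. If the predicate is also closed under entailment, the equality holds up to equivalence, once tautologies and clauses violating the predicate are discarded. For any subset-closed predicate, under either branching rule proposed by those authors, every non-tautological prime implicate satisfying the predicate is found up to equivalence, but non-prime clauses may also be returned. Counterexamples justify each correction.

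## 1 Introduction

We study the correctness of IMP [1], a procedure that uses an SMT solver to compute the clausal consequences, or implicates, of a formula $S$ modulo a theory. It adds hypotheses from a finite set $\mathcal A$ until they contradict $S$, and returns their negation. A predicate $\mathcal P$, closed under subsets, limits the sets of hypotheses that are tried. The main result of [1], Theorem 22 in the arXiv version, asserts that

$$\mathrm{IMP}(S,\emptyset,\mathcal A,\mathcal P)=\{\text{prime implicates of } S \text{ whose hypotheses satisfy } \mathcal P\}.\tag{E}$$

This statement cannot be proved as it stands. In the theory of equality, take

$$S=\{f(a)\neq f(b)\vee g(a)\neq g(b)\},\qquad \mathcal A=\{a=b,\ f(a)=f(b),\ g(a)=g(b)\},$$

and let $\mathcal P$ allow at most one hypothesis. The only implicate with at most one literal is $a\neq b$, and the model-guided algorithm returns it. It is not prime, because the clause in $S$ is strictly stronger. The right-hand side of (E) is thus empty, while its left-hand side is not.

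Theorem 8 below replaces (E). With tautologies left aside, it establishes the following.

- Suppose that $\mathcal P$ is also closed under entailment, as is the case when no restriction is imposed. Then the returned clauses that satisfy $\mathcal P$ form the right-hand side of (E), up to equivalence. This holds for all the choices that [1] leaves to the algorithm.
- Suppose that $\mathcal P$ is any subset-closed predicate, and that branching is either guided by a model or unrestricted (the two rules proposed in [1]). Then every clause on the right-hand side of (E) is returned, up to equivalence. If $\mathcal P$ is also checked on the clauses derived from unit consequences, the output consists exactly of the non-redundant clauses among the implicates satisfying $\mathcal P$.

The argument in [1] describes the result of every recursive call. It introduces sets of implicates and prime implicates relative to a call, and tracks them through each optimization and each elimination of redundant clauses (Propositions 4, 5, 7, 15, 20 and Lemmas 16, 18, 21). We need neither these sets nor identities between them. Our proof consists of two elementary propositions and one lemma, which fixes a set $K$ of hypotheses contradicting $S$ and finds a branch that succeeds without leaving $K$. No result of [1] is assumed.

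*Related work.* Branching on a set that every solution must meet is the principle of Reiter's hitting set trees [5], whose pruning was corrected by Greiner, Smith and Wilkerson [3]. Murakami and Uno [4, Sect. 4.2] combine it with a set $A$ of candidates, so that a call with partial solution $M$ is responsible for the solutions $K$ such that $M\subseteq K\subseteq M\cup A$. Our invariant is this classical one, relaxed modulo entailment. The choice of the least eligible literal comes from [1, Lemma 18], and the equivalence in our Proposition 6 is essentially [1, Proposition 15]. What we add is the single-branch treatment of the whole of IMP, and the use of a deductively closed $K$, which handles branching sets that are only known to meet the *prime* implicates. The authors of [1] later quoted their result in a weaker, dual form, without a new proof [2, Theorem 2]. That form corresponds to the covering property in item 1 of our theorem. We know of no other proof for IMP.

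Section 2 fixes the terminology. Section 3 recalls the algorithm and proves the theorem. Section 4 shows why the corrections are needed, and Section 5 summarizes.

## 2 Preliminary notions

We fix a theory $\mathcal T$ in which the satisfiability of ground formulas is decidable. Models, satisfiability, tautologies, entailment $\models$ and equivalence $\equiv$ are always understood modulo $\mathcal T$. Formulas are built from ground literals, $\mathtt{true}$ and $\mathtt{false}$ using $\wedge$ and $\vee$. This covers clauses and, through negation normal form, all ground formulas. On either side of $\models$ or $\equiv$, a set stands for the conjunction of its members.

Let $\mathcal A$ be a finite set of *abducible* literals, totally ordered by $<$. The complement of a literal $l$ is written $\overline l$. For $Q\subseteq\mathcal A$, the clause $\bigvee_{l\in Q}\overline l$ is written $\overline Q$ and is identified with its set of literals. Thus $\overline Q$ is a tautology iff $Q$ is unsatisfiable, and $\overline R\models\overline Q$ iff $Q\models R$.

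Let $S$ be a finite set of formulas. An *implicate* of $S$ is a clause $\overline Q$, with $Q\subseteq\mathcal A$, such that $S\cup Q$ is unsatisfiable. It is *prime* if every implicate of $S$ that entails it is equivalent to it. We write $\mathfrak I(S)$ for the set of non-tautological implicates, and $\mathfrak P(S)$ for the prime ones among them. For sets of clauses, $X\sim Y$ means that each clause of either set is equivalent to a clause of the other.

As in [1], ties between equivalent clauses are broken by a strict order $\prec$ on the clauses $\overline Q$ that contains strict inclusion.

**Definition 1.** We write $C\sqsubset D$ if $C\models D$ and either $D\not\models C$ or $C\prec D$. We write $C\sqsubseteq D$ if $C\sqsubset D$ or $C=D$. The set $\mathrm{SubMin}(X)$ consists of the non-tautological $\sqsubset$-minimal clauses of $X$.

**Proposition 2.** *The relation $\sqsubset$ is a strict order containing strict inclusion. If $X$ is finite and $C\in X$ is not a tautology, then $D\sqsubseteq C$ for some $D\in\mathrm{SubMin}(X)$.*

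*Proof.* Irreflexivity and the claim on inclusion are inherited from $\prec$. If $C\sqsubset D\sqsubset E$, then $C\models E$. If moreover $E\models C$, the three clauses are equivalent, so $C\prec D\prec E$. This proves transitivity. Finally, $X$ has a minimal element $D\sqsubseteq C$, which is not a tautology because it entails $C$. ∎

**Definition 3.** A predicate $\mathcal P$ on subsets of $\mathcal A$ is *$\subseteq$-closed* if $\mathcal P(Q)$ and $R\subseteq Q$ imply $\mathcal P(R)$. It is *$\models$-closed* if $\mathcal P(Q)$ and $Q\models R$ imply $\mathcal P(R)$ whenever $Q$ is satisfiable. We let $\overline{\mathcal P}=\{\overline Q\mid \mathcal P(Q)\}$.

The predicate that is always true has both properties, and so does the predicate "$\phi\models Q$" for a fixed formula $\phi$. A bound on cardinality is $\subseteq$-closed, but in general not $\models$-closed.

**Definition 4.** A set of literals is *$S$-compatible* if it contains a literal of every prime implicate of $S$. It is *strongly $S$-compatible* if it contains a literal of every implicate of $S$.

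The first notion is that of [1]. For a satisfiable $S$, two compatible sets are proposed there: the literals true in some model of $S$, and the complements of all abducible literals. Both are strongly compatible, since an implicate is true in every model of $S$ and is in particular nonempty.

## 3 On the correctness of the algorithm

### 3.1 The algorithm and its runs

Algorithm 1 is Algorithm 3 of [1], with its auxiliary definitions unfolded. The only difference is that we allow any subset at Line 8, whereas [1] takes the whole set. Every execution of the original algorithm is therefore covered.

**Algorithm 1:** $\mathrm{IMP}(F,M,A,\mathcal P)$

1. If $M$ is unsatisfiable or $\mathcal P(M)$ fails, **return** $\emptyset$.
2. If $F\cup M$ is unsatisfiable, **return** $\{\overline M\}$.
3. Choose a set of literals $U\supseteq M$ such that $F\cup M\models U$.
4. Obtain $F'$ from $F$ by replacing some literals $l$ by $\mathtt{false}$ if $U\models\overline l$, or by $\mathtt{true}$ if $M\models l$.
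5. Obtain $B$ from $A\setminus M$ by deleting some literals $l$ such that $F'\cup M\models l$ or $M\models\overline l$.
6. Choose an $(F'\cup M)$-compatible set $I$.
7. For each $l\in B$ with $\overline l\in I$, let $P_l=\mathrm{IMP}(F',M\cup\{l\},B_l,\mathcal P)$, where $B_l=\{k\in B\mid l<k\text{ or }\overline k\notin I\}$.
8. Choose $G\subseteq\{\overline{M\cup\{l\}}\mid l\in B,\ \overline l\in U\}$.
9. **Return** $\mathrm{SubMin}(G\cup\bigcup_l P_l)$.

**Definition 5.** A *run* is the tree of calls of an execution of $\mathrm{IMP}(S,\emptyset,\mathcal A,\mathcal P)$. Its *output* is the set returned by the root. A run is *strong* if every set chosen at Line 6 is strongly $(F'\cup M)$-compatible. It is *filtered* if every non-tautological clause chosen at Line 8 belongs to $\overline{\mathcal P}$.

Filtering can be enforced by testing $\mathcal P$ at Line 8. It is automatic if $\mathcal P$ is always true. It is also automatic if $U=M$ in every call, as in the experiments of [1], because $G$ then contains only tautologies.

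**Proposition 6.** *Every run is finite. In each call, $F\cup M$ and (when defined) $F'\cup M$ are equivalent to $S\cup M$. The output is a subset of $\mathfrak I(S)$ in which no two clauses are related by $\sqsubset$. It is contained in $\overline{\mathcal P}$ if the run is filtered.*

*Proof.* The set $M\subseteq\mathcal A$ grows strictly along each branch, so the run is finite.

In a model of $F\cup M$, the replacements of Line 4 change no truth value. In a model of $M$, they can only change values from true to false, so $F$ holds if $F'$ does, by monotonicity of $\wedge$ and $\vee$. Hence $F'\cup M\equiv F\cup M$. Since $M$ only grows, equivalence with $S\cup M$ passes from the root to every call.

The clauses created at Lines 2 and 8 are therefore implicates of $S$. Those of Line 2 are non-tautological and in $\overline{\mathcal P}$, by Line 1. The remaining claims follow from the definitions of $\mathrm{SubMin}$ and of a filtered run. ∎

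From now on we may thus read $S$ for $F$ and $F'$ in Lines 2, 5 and 6.

### 3.2 Following a single branch

A set $K\subseteq\mathcal A$ is *saturated* if it contains every abducible literal that it entails.

**Lemma 7.** *Let $\mathcal P$ be $\subseteq$-closed. Let $K\subseteq\mathcal A$ be a satisfiable set such that $\mathcal P(K)$ holds and $S\cup K$ is unsatisfiable. Consider a run, and assume that it is strong or that $K$ is saturated. Then its output contains a clause $D\sqsubseteq\overline K$.*

*Proof.* The root satisfies the condition

$$M\subseteq K\qquad\text{and}\qquad S\cup M\models K\setminus A.\tag{$*$}$$

Take a deepest call satisfying $(*)$. It does not return at Line 1, since $M\subseteq K$. Suppose that it does not return at Line 2 either. As $K$ is satisfiable and contains $M$, no $l\in K$ satisfies $M\models\overline l$. After Line 5 we therefore still have $S\cup M\models K\setminus B$.

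Choose $\overline R$ to be $\sqsubset$-minimal among the implicates of $S\cup M$ with $R\subseteq K$; the clause $\overline K$ is one such implicate. Since $S\cup M\models R\setminus B$, the clause $\overline{R\cap B}$ is also one, so $R\subseteq B$ by minimality. If $K$ is saturated, then $\overline R$ is a prime implicate of $S\cup M$. Indeed, an implicate $\overline{R'}$ that entails $\overline R$ satisfies $K\models R\models R'$, so $R'\subseteq K$, and minimality gives $\overline R\models\overline{R'}$. Under either assumption of the lemma, $I$ thus contains a literal of $\overline R$.

Hence there is a least $l\in K\cap B$ such that $\overline l\in I$. Every other literal of $K\cap B$ belongs to $B_l$, so $S\cup M\cup\{l\}\models K\setminus B_l$. The recursive call for $l$ then satisfies $(*)$ and is deeper, a contradiction.

The chosen call therefore returns $\{\overline M\}$, where $\overline M\sqsubseteq\overline K$ is not a tautology. By Proposition 2, each of its ancestors in turn returns a non-tautological clause $D\sqsubseteq\overline K$. ∎

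**Theorem 8.** *Let $\mathcal P$ be $\subseteq$-closed, and let $O$ be the output of a run of $\mathrm{IMP}(S,\emptyset,\mathcal A,\mathcal P)$. Then $O\subseteq\mathfrak I(S)$, and the following hold.*

1. *If the run is strong or $\mathcal P$ is $\models$-closed, then every clause of $\mathfrak I(S)\cap\overline{\mathcal P}$ is entailed by a clause of $O$, and every clause of $\mathfrak P(S)\cap\overline{\mathcal P}$ is equivalent to a clause of $O$.*
2. *If $\mathcal P$ is $\models$-closed, then $O\cap\overline{\mathcal P}\sim\mathfrak P(S)\cap\overline{\mathcal P}$. If the run is also filtered, then $O\sim\mathfrak P(S)\cap\overline{\mathcal P}$.*
3. *If the run is strong and filtered, then $O=\mathrm{SubMin}(\mathfrak I(S)\cap\overline{\mathcal P})$.*

*Proof.* By Proposition 6, $O\subseteq\mathfrak I(S)$, no two clauses of $O$ are related by $\sqsubset$, and $O\subseteq\overline{\mathcal P}$ for a filtered run.

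1. Let $\overline Q\in\mathfrak I(S)\cap\overline{\mathcal P}$. If the run is strong, apply Lemma 7 to $K=Q$. Otherwise, apply it to $K=\{l\in\mathcal A\mid Q\models l\}$, which is saturated, is equivalent to $Q$, and satisfies $\mathcal P$ by $\models$-closure. In both cases some implicate in $O$ entails $\overline Q$. If $\overline Q$ is prime, the two clauses are equivalent.

2. By item 1, each clause of $\mathfrak P(S)\cap\overline{\mathcal P}$ has an equivalent in $O$, which lies in $\overline{\mathcal P}$ by $\models$-closure. Conversely, let $C\in O\cap\overline{\mathcal P}$, and let $D$ be an implicate that entails $C$. Then $D\in\mathfrak I(S)\cap\overline{\mathcal P}$ by $\models$-closure, so item 1 gives $C'\in O$ with $C'\models D\models C$. As $C'\not\sqsubset C$, we have $C\models C'\models D$. Hence $C$ is prime.

3. Let $X=\mathfrak I(S)\cap\overline{\mathcal P}$. Then $O$ is an antichain of $(X,\sqsubset)$, and by Lemma 7 every element of $X$ lies above or in $O$. Such an antichain is the set of minimal elements of $X$. ∎

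In the absence of a theory, (E) is recovered as an exact equality on non-tautological clauses.

**Corollary 9.** *In propositional logic with the empty theory, every filtered run with a $\subseteq$-closed predicate $\mathcal P$ has output $\mathfrak P(S)\cap\overline{\mathcal P}$.*

*Proof.* Here a satisfiable set of literals entails no literal outside itself. So $\mathcal P$ is $\models$-closed, and equivalent non-tautological clauses are equal. Item 2 of Theorem 8 applies. ∎

## 4 On the necessity of the corrections

This section is not used in the proof above. It accounts for each difference between Theorem 8 and (E). All runs below take the whole set at Line 8, so they are runs of the original algorithm, and all atoms in the examples are propositional.

*Example 10 (tautologies and equivalent clauses).* Let $\mathcal P$ be always true. If $\mathcal T=S=\emptyset$ and $\mathcal A=\{a,\neg a\}$, the only implicate is $a\vee\neg a$. It is prime, but no tautology is ever returned.

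If $\mathcal T=\{a\leftrightarrow b\}$, $S=\{\neg a\}$ and $\mathcal A=\{a,b\}$, both $\neg a$ and $\neg a\vee\neg b$ are prime. No output contains both, so equality has to be relaxed to $\sim$.

*Example 11 (filtering).* Let $\mathcal T=\emptyset$, $S=\{\neg a\}$ and $\mathcal A=\{a\}$, and let $\mathcal P$ hold only for the empty set. With $U=\{\neg a\}$ at the root, the output is $\{\neg a\}$, although $\neg a\notin\overline{\mathcal P}$.

These defects are minor. The next one is a loss of completeness, and shows that item 1 of Theorem 8 fails if both of its alternative assumptions are dropped.

*Example 12 (compatibility).* Let

$$\mathcal T=\{b\to c,\ \ b\to d,\ \ a\wedge c\wedge d\to b\},\qquad S=\{\neg a\vee\neg b\},\qquad\mathcal A=\{a,b,c,d\},$$

and let $\mathcal P$ allow at most two hypotheses. The clause $\neg a\vee\neg b$ entails all implicates of $S$, so it belongs to $\mathfrak P(S)\cap\overline{\mathcal P}$. Take $U=M$, $F'=F$ and $B=A\setminus M$ in every call. All the sets $G$ are then empty.

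Since $S\cup\{b,c,d\}$ is satisfiable, every implicate of $S$ contains $\neg a$, and the root may choose $I=\{\neg a\}$. Its only child has $M=\{a\}$.

Both $S\cup\{a,c\}$ and $S\cup\{a,d\}$ are satisfiable. An implicate $\overline Q$ of $S\cup\{a\}$ therefore has $b\in Q$ or $\{c,d\}\subseteq Q$, and is entailed by the implicate $\neg c\vee\neg d$. As $\{c,d\}$ entails neither $a$ nor $b$, this is the only prime implicate of $S\cup\{a\}$. The child may thus choose $I=\{\neg c\}$.

The next call has $M=\{a,c\}$. It finds no contradiction, and all its children violate $\mathcal P$. The output is empty.

This example locates a gap in the proof of [1, Lemma 18]. Compatibility is applied there to a clause, here $\neg b$, that need not be a prime implicate of $S\cup M$.

Finally, the example of the introduction is an instance of a general fact: up to equivalence, the closure assumption in item 2 of Theorem 8 is necessary.

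**Proposition 13.** *Fix $\mathcal T$, $\mathcal A$ and a $\subseteq$-closed predicate $\mathcal P$. Assume that $O\cap\overline{\mathcal P}\sim\mathfrak P(S)\cap\overline{\mathcal P}$ for every $S$ and every output $O$ of the original algorithm. If $Q,R\subseteq\mathcal A$, $Q$ is satisfiable, $\mathcal P(Q)$ holds and $Q\models R$, then $\mathcal P(R')$ holds for some $R'\equiv R$.*

*Proof.* Let $S=\{\overline R\}$, so that $\overline Q\in\mathfrak I(S)\cap\overline{\mathcal P}$. Take $U=M$ and $I=\{\overline l\mid l\in\mathcal A\}$ in every call. This run is strong and filtered, so by Theorem 8 its output is a nonempty subset of $\overline{\mathcal P}$. By assumption, $S$ then has a prime implicate $\overline{R'}\in\overline{\mathcal P}$. The implicate $\overline R$ entails $\overline{R'}$, hence $R'\equiv R$. ∎

## 5 Conclusion

The corrected theorem rests on the single invariant $(*)$, followed along one branch. When the branching sets meet all implicates, the branch can be kept inside a given set of hypotheses, and closure of the predicate under subsets suffices for completeness. When they meet only the prime implicates, it can be kept inside the deductive closure of that set, which is why closure under entailment is then assumed. With a size bound and the choices of $U$ and $I$ made in the experiments of [1], the algorithm returns the non-redundant implicates within the bound. Up to equivalence, these include all non-tautological prime implicates within the bound, but they need not all be prime.
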